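\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Var}{\operatorname{Var}}

\title{Forgetting times of Gibbs-type priors\\ under iterated posterior sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Draw $n$ observations from a random probability measure, replace the measure by a draw from the posterior, and repeat. The prior is stationary for this Markov chain, and for Gibbs-type priors of index $0<\alpha<1$ the transitions are explicit by a theorem of James. We ask how many rounds are needed, as $n$ grows, to forget an absolutely continuous initial law in total variation. The answer depends on the fine structure of the law $\nu$ of the $\alpha$-diversity. For every $\nu$ the critical power of $n$ is $\max\{1,\alpha d(\nu)\}$, where $d(\nu)$ is a R\'enyi dimension of order $-1$. When $\nu$ has a density with a single zero, of order $\gamma$, we find the exact time scale. It is $n$, $n\log n$ or $n^{\alpha(1+\gamma)/2}$ according as $\gamma$ is below, at or above $2/\alpha-1$. A quadratic tilt of the Pitman--Yor process exhibits all three regimes.
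\end{abstract}

\noindent\textit{AMS subject classifications.} Primary 60G09, 60J05; secondary 60G57, 62F15.

\noindent\textit{Keywords.} Gibbs partitions, stable Poisson--Kingman distributions, posterior distributions, Gibbs sampler, $\alpha$-diversity, R\'enyi dimension.

\section{Introduction}

A prior $\Pi$ on probability measures and a sample size $n$ determine a Markov chain. From the current state $P$, draw $X_1,\ldots,X_n$ independently from $P$, and draw the next state $P'$ from the posterior $\Pi(\cdot\mid X_1,\ldots,X_n)$. This is one coordinate of the two-component Gibbs sampler \cite{DKS,LWK}. It is also the iterated learning model of \cite{GK}, in which each Bayesian learner is taught by the previous one. For the Dirichlet process with total mass $\theta$ and base measure $H$,
\[
\E[P'\mid P]-H=\frac{n}{n+\theta}\,(P-H),
\]
so linear functionals are forgotten after a number of rounds of order $n$. Conjugacy gives much more. The finite-dimensional chains are diagonalized by orthogonal polynomials \cite{DKS,KZ}, and the measure-valued chain is tied to the Fleming--Viot process \cite{WHN}.

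Gibbs-type priors \cite{DB,GP,Pit03} are the standard extension of the Dirichlet process to populations with power-law frequencies. For $0<\alpha<1$ they are indexed by an arbitrary probability measure $\nu$ on $(0,\infty)$. It is the law of the $\alpha$-diversity $S=\lim n^{-\alpha}K_n$, where $K_n$ is the number of distinct values among $n$ observations. James \cite{J} described the posterior for this class. The relative weights of the observed species form a Dirichlet vector, whatever $\nu$ may be, and $\nu$ affects only the unobserved part.

Dynamics have been studied for particular members of the class. Petrov \cite{Pet} constructed an ergodic diffusion for the ranked Pitman--Yor weights and found its spectrum. Forman, Rizzolo, Shi and Winkel \cite{FRSW} built a measure-valued version and proved that its diversity moves continuously. Feng and Sun \cite{FS} give further Pitman--Yor diffusions in which the diversity has an explicit role. Diffusion models for the diversity under normalized inverse Gaussian and generalized gamma priors appear in \cite{RWF,RS}. In all these cases $\nu$ has a smooth positive density. We know of no published result on how the speed of the chain above depends on $\nu$.

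This paper answers the question: \emph{how many rounds does a Gibbs-type prior need to forget where it started?} Because $\nu$ enters only through the unobserved part, one might expect order $n$ whenever the support of $\nu$ has no gap. This fails even for real analytic densities. On the other hand, order $n$ does hold for some purely atomic $\nu$. Our first theorem gives the critical power of $n$ for every $\nu$. The second gives the exact order when the density of $\nu$ has an isolated zero, including a logarithmic factor at the transition.

\subsection{Outline}
Section~\ref{sec:priors} recalls the priors and their posteriors and defines forgetting. Section~\ref{sec:main} states the two theorems and then proves them. Section~\ref{sec:ex} applies them to the Pitman--Yor and Mittag-Leffler classes, to a quadratic tilt, and to singular mixing laws.

\section{Gibbs-type priors and iterated posteriors}\label{sec:priors}

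Fix $0<\alpha<1$ and a non-atomic probability measure $H$ on a Polish space. Let $\xi_0,\xi_1,\ldots$ be independent with law $H$, and put
\[
x(y)=(\Gamma(1-\alpha)y)^{-1/\alpha},\qquad \mu_s=\sum_{i\ge1}x(y_i)\delta_{\xi_i},
\]
where $(y_i)$ is an independent Poisson process of rate $s$ on $(0,\infty)$. The masses of $\mu_s$ are the jumps of an $\alpha$-stable subordinator up to time $s$. The total mass $|\mu_s|$ has Laplace transform $e^{-st^\alpha}$ and density $\alpha s z^{-1-\alpha}g_\alpha(sz^{-\alpha})$ at $z$. Here $g_\alpha$ is the Mittag-Leffler density, which is continuous and positive on $[0,\infty)$.

\subsection{Mixing over the diversity}
Let $\Pi_s$ be the law of $\mu_s$ given $|\mu_s|=1$. Its ranked masses have law $\mathrm{PD}(\alpha\mid s^{-1/\alpha})$. The Gibbs-type prior with mixing law $\nu$ is
\[
\Pi=\int\Pi_s\,\nu(ds).
\]
The prior $\mathrm{PK}_\alpha(h\cdot f_\alpha,H)$ of \cite{J} is the case $\nu(ds)=h(s^{-1/\alpha})g_\alpha(s)\,ds$. We write $\Pb_s,\E_s$ for the sampling model with prior $\Pi_s$.

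We use the following facts from \cite[Proposition 13]{Pit03} and \cite[Theorem 12]{GP}. Under $\Pb_s$ we have $n^{-\alpha}K_n\to s$ almost surely. Thus $S$ is a function of $P$, and it has law $\nu$ under $\Pi$. The exchangeable partition probability function (EPPF) of $\Pi$ has the form
\begin{equation}\label{eppf}
V_{n,k}\prod_{j=1}^k(1-\alpha)_{n_j-1}.
\end{equation}
Conversely, every EPPF of this form is a mixture of those of the $\Pi_s$, the one-block partition and the partition into singletons.

For a measure $\mu$ with $|\mu|<1$ write $\bar\mu=\mu+(1-|\mu|)\delta_{\xi_0}$. The size-biased deletion formula of \cite{PPY,Pit03} says that for $F\ge0$,
\begin{equation}\label{palm}
\E_s F(P,X_1)=\frac{\E\big[F(\bar\mu_s,\xi_0)\,(1-|\mu_s|)^{-\alpha};\,|\mu_s|<1\big]}{\Gamma(1-\alpha)g_\alpha(s)}.
\end{equation}

Suppose a sample has distinct values $\tilde X_1,\ldots,\tilde X_k$ with multiplicities $n_1,\ldots,n_k$. By \cite[Theorem 3.1]{J}, the posterior is the law of
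\begin{equation}\label{post}
\eta+(1-|\eta|)\sum_{j=1}^kD_j\delta_{\tilde X_j},\qquad D\sim\mathrm{Dir}(n_1-\alpha,\ldots,n_k-\alpha),
\end{equation}
where the unobserved part $\eta$ is independent of $D$ and has a law depending only on $(n,k)$.

\begin{rem}
In \cite{J} the mixing law has a density. For arbitrary $\nu$, apply the Mecke formula in \eqref{palm} to the other $k-1$ observed atoms. This gives \eqref{post}, with the law of $\eta$ proportional, on $\{|\eta|<1\}$, to
\[
(1-|\eta|)^{n-k\alpha-1}\int s^{k-1}g_\alpha(s)^{-1}\,\Pb(\mu_s\in d\eta)\,\nu(ds).
\]
\end{rem}

\subsection{Forgetting}
Let $(m_n)$ be positive integers. We say that $\Pi$ \emph{forgets in $m_n$ steps} if, for every fixed initial law $\Pi'\ll\Pi$, the law of the chain with sample size $n$ after $m_n$ steps converges to $\Pi$ in total variation as $n\to\infty$. The admissible initial laws include the posterior given any finite sample partition, and the prior conditioned on any event of positive probability.

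\section{Forgetting times of Gibbs-type priors}\label{sec:main}

Let $\mathcal I=\{s>0:\nu((0,s])>0,\ \nu([s,\infty))>0\}$ be the smallest interval carrying $\nu$. The letter $C$ denotes constants that do not depend on $n$, and $\asymp$ means that a ratio is bounded above and below by positive constants.

\subsection{The exponent for a general mixing law}
Given $a<b$ in $\mathcal I$, cut $[a,b]$ into $2^\ell$ open intervals $I$ of equal length. With $1/0=\infty$, put
\begin{equation}\label{dim}
\Sigma_\ell[a,b]=\sum_I\frac1{\nu(I)},\qquad
d(\nu)=\sup_{a<b}\ \limsup_{\ell\to\infty}\frac{\log_2\Sigma_\ell[a,b]}{2\ell}.
\end{equation}
This is an upper R\'enyi dimension of order $-1$, as in \cite{HP}, except that empty cells are counted. The Cauchy--Schwarz inequality gives $d(\nu)\ge1$. For a point mass we set $d(\nu)=1$.

\begin{thm}\label{thm1}
Let $\Pi$ be a Gibbs-type prior with index $0<\alpha<1$ and arbitrary mixing law $\nu$.
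\begin{enumerate}
\item If $m_n/n$ does not tend to infinity, then $\Pi$ does not forget in $m_n$ steps.
\item If $\alpha d(\nu)<1$ and $m_n/n\to\infty$, then $\Pi$ forgets in $m_n$ steps.
\item In general, let
\[
\kappa^*=\max\{1,\alpha d(\nu)\}\in[1,\infty].
\]
Then $\Pi$ forgets in $\lceil n^\kappa\rceil$ steps if $\kappa>\kappa^*$, and does not if $0<\kappa<\kappa^*$.
\end{enumerate}
\end{thm}

\subsection{The exact order at a zero of the mixing density}

\begin{thm}\label{thm2}
Let $\nu$ have a density $\varphi$ and let $s_0\in\mathcal I$. Suppose that $1/\varphi$ is locally integrable on $\mathcal I\setminus\{s_0\}$ and that $\varphi(s)\asymp\omega(|s-s_0|)$ near $s_0$, where $\omega:(0,1]\to(0,\infty)$ is nondecreasing and $\omega(r)\le C\omega(r/2)$. Put
\[
t_n=n\bigg(1+\int_{n^{-\alpha/2}}^1\frac{r^{2/\alpha-2}}{\omega(r)}\,dr\bigg).
\]
Then $\Pi$ forgets in $m_n$ steps if and only if $m_n/t_n\to\infty$. In particular, for $\omega(r)=r^\gamma$ with $\gamma\ge0$,
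\begin{enumerate}
\item $t_n\asymp n$ if $\gamma<2/\alpha-1$;
\item $t_n\asymp n\log n$ if $\gamma=2/\alpha-1$;
\item $t_n\asymp n^{\alpha(1+\gamma)/2}$ if $\gamma>2/\alpha-1$.
\end{enumerate}
\end{thm}

\begin{rem}
Both theorems concern fixed absolutely continuous initial laws. We claim no upper bound for worst-case starting points. When $\alpha d(\nu)\ge1$, Theorem~\ref{thm1} determines the exponent only.
\end{rem}

\subsection{Statistics with small variance}

For a statistic $u=u(X_1,\ldots,X_n)$ put
\[
B_nu=\E[u\mid P],\qquad \V_s(u)=\E_s\Var(u\mid P),\qquad \V(u)=\int\V_s(u)\,\nu(ds).
\]
The adjoint of $B_n$ is the posterior mean $B_n^*f=\E[f(P)\mid X_1,\ldots,X_n]$. As in \cite{LWK}, the transition operator $A_n=B_nB_n^*$ is self-adjoint on $L^2(\Pi)$ with spectrum in $[0,1]$, and $\V(u)=\|u\|^2-\|B_nu\|^2$. Weak limits below are taken in $L^2(\Pi)$ unless stated otherwise.

\begin{prop}\label{var}
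The prior fails to forget in $m_n$ steps if and only if, along some subsequence, there are statistics $|u_n|\le1$ such that $m_n\V(u_n)$ is bounded and $B_nu_n$ has a nonconstant weak limit.
\end{prop}

\begin{proof}
We drop the index $n$ from $A,B,m,u$. An initial density $g$ becomes $A^mg$. By approximation in $L^1$, forgetting is equivalent to $\|A^mg\|\to0$ for all bounded centered $g$.

Suppose there is no subsequence as described. For centered $|g|\le1$ take $u=m^{-1}\sum_{i=0}^{m-1}B^*A^ig$. Then $|u|\le1$ and $\V(u)\le1/m$, since
\[
z(1-z)\Big(\frac{1-z^m}{m(1-z)}\Big)^2\le\frac1m,\qquad 0\le z<1.
\]
All weak limit points of $Bu=m^{-1}\sum_{i=1}^mA^ig$ are therefore constant, hence zero. So $\|A^mg\|^2\le\langle g,Bu\rangle\to0$.

Conversely, suppose that $\Pi$ forgets, and that along a subsequence $|u|\le1$, $m\V(u)\le C$ and $Bu\to f$ weakly. Let $g=f-\E f$ and $0<\varepsilon<1$. H\"older's inequality for the spectral measure of $g$ gives $\|A^{\varepsilon m}g\|\to0$. For real $t>0$ and $z\in[0,1]$ we have $z(1-z^t)^2\le t(1-z)$. Applied to $B^*B$, this gives $\|Bu-A^tBu\|^2\le t\V(u)$. Thus
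\[
\Var f=\lim\langle g,Bu\rangle\le\|g\|\sqrt{C\varepsilon},
\]
and $f$ is constant.
\end{proof}

The Dirichlet vector in \eqref{post} now shows that only the diversity can be remembered beyond order $n$.

\begin{prop}\label{slow}
If $|u_n|\le1$, $n\V(u_n)\to0$ and $B_nu_n\to f$ weakly along a subsequence, then $f=F(S)$ almost surely for some function $F$.
\end{prop}

\begin{proof}
Take an auxiliary sample $Y_1,\ldots,Y_r$ from $P$, with $r$ fixed, and decompose $P$ as in \eqref{post}. Given $\mathcal F_r=\sigma(Y_1,\ldots,Y_r,\eta)$, the value $B_nu_n(P)$ is a polynomial $\phi(D)$. Put $v_j=D_j(\partial_j\phi-\sum_iD_i\partial_i\phi)$ and $Q=\sum_jv_j^2/D_j$. The Poincar\'e inequality for $\mathrm{Dir}(a_1,\ldots,a_k)$ states that $\Var\phi(D)\le\E Q/\sum_ja_j$; see \cite{St}. Here $\sum_ja_j=r-k\alpha\ge1-\alpha$.

The derivative of $\phi$ in the direction $v$ is $Q$. The Fisher information of one observation in this direction is $(1-|\eta|)Q$. Hence $Q\le n\Var(u_n\mid P)$ by the Cram\'er--Rao inequality, and
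\[
\E\Var(B_nu_n\mid\mathcal F_r)\le\frac{n\V(u_n)}{1-\alpha}\longrightarrow0.
\]
By weak lower semicontinuity, $f(P)$ is almost surely $\mathcal F_r$-measurable. That is, it does not depend on $D$.

Take $r=k=2$. Since $D$ is then exchangeable, $f$ is almost surely unchanged when the two sampled atoms swap masses. Each pair of atoms is sampled with positive probability, so $f$ is almost surely invariant under each transposition of the labels of the ranked masses. By the Hewitt--Savage law, applied given the masses, $f$ depends on the masses only.

For general $r$, the Dirichlet law in \eqref{post} can be replaced by the uniform law on the simplex without changing the integral of $f$. So the conditional mean of $f$ given the sample partition depends only on $(r,k)$. The prior $\Pi'$ with density proportional to $2+f$ therefore has an EPPF of the form \eqref{eppf}, and its labels are i.i.d.\ with law $H$, independently of the masses. Since $\Pi'\ll\Pi$, the two trivial partitions get no weight, and $\Pi'$ is a mixture of the $\Pi_s$. Thus $\Pi'$ and $\Pi$ have the same conditional laws given $S$, which proves the claim.
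\end{proof}

\subsection{Estimating the diversity}
Put $\hat S_n=n^{-\alpha}K_n$ and $\epsilon_n=n^{-\alpha/2}$. The word ``between'' includes the endpoints.

\begin{prop}\label{conc}
For all $b,p>0$ there is $C$ such that, for all $n\ge1$, $s>0$ and $0<z\le b$,
\[
\Pb_s(z\text{ lies between }s\text{ and }\hat S_n)\le C\Big(1+\frac{|s-z|\wedge1}{\epsilon_n}\Big)^{-p}.
\]
\end{prop}

\begin{proof}
We first show that $K_n$ is stochastically increasing in $s$. By \eqref{eppf}, a path $(k_1,\ldots,k_N)$ of the block counts has probability $V_{N,k_N}\prod_{i:k_{i+1}=k_i}(i-\alpha k_i)$. So, as observed in \cite{GP}, the reversed counts form a Markov chain whose transitions do not depend on $s$. Its steps are $0$ or $-1$, so two copies that are joined when they meet never cross. For $s<s'$, start the copies at time $N$ from the two laws of $K_N$. They are then ordered with probability tending to one as $N\to\infty$, which gives the monotonicity.

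We may therefore assume $s\le z+1\le b+1$. It remains to show
\begin{equation}\label{tail}
\Pb_s(|\hat S_n-s|\ge r\epsilon_n)\le C(1+r)^{-p},\qquad 0\le r\le1/\epsilon_n .
\end{equation}
Let $N(t)$ be an independent unit Poisson process and $t_\pm=n(1\pm\epsilon_n)$. We have $N(t_-)\le n\le N(t_+)$, except with probability at most $2\exp(-n^{1-\alpha}/C)\le C\epsilon_n^p$. Also $|t_\pm^\alpha-n^\alpha|\le n^{\alpha/2}$.

In a sample of size $N(t)$, atoms are seen independently, one of mass $x$ with probability $1-e^{-tx}$. If the atoms of the unconditioned $\mu_s$ are selected by this rule, their number $Y$ is Poisson with mean $st^\alpha$. The weight in \eqref{palm} is bounded in $L^\beta$ for $1<\beta<1/\alpha$, uniformly in $s\le b+1$, because $g_\alpha(s)$ is bounded below and the density of $|\mu_s|$ is bounded on $[1/2,1]$. H\"older's inequality gives, for $y\ge0$,
\[
\Pb_s(|K_{N(t)}-st^\alpha|>y+1)\le C\,\Pb(|Y-st^\alpha|>y)^{1-1/\beta}.
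\]
For $t=t_\pm$, every moment of $n^{-\alpha/2}(Y-st^\alpha)$ is bounded. This proves \eqref{tail}.
\end{proof}

\subsection{Moving the diversity}\label{sec:move}

The upper bounds use random paths, in the spirit of the path method for reversible chains \cite{DS}. The diversity is the rate of the Poisson process that lists the atoms. We let atoms of different sizes have slightly different rates and change each rate on its own schedule, while one large atom absorbs the change in total mass.

Fix $0<a\le b$ and $M>0$; constants may depend on them. Let $j_n$ be the least integer with $4^{j_n}\ge n^\alpha$, and put $w_j=4^{-j(1/\alpha-1)}$. Then
\begin{equation}\label{scales}
\int_{4^j}^\infty x(y)\,dy\asymp w_j,\qquad nw_{j_n}\asymp4^{j_n}\asymp n^\alpha,\qquad nx(y)\le C\ \text{ for }y\ge4^{j_n}.
\end{equation}
Let $(\Gamma_i)$ be a unit Poisson process independent of the labels. Choose $j_0\ge1$ so large that $\sqrt M\,2^{-j_0}<a/2$ and that the event
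\[
\Omega=\Big\{\sum_ix\big(4^{j_0}+\Gamma_i/(2b)\big)\le\tfrac12\Big\}
\]
has probability at least $1/2$. For large $n$ put $\Delta_j=[4^j,4^{j+1})$ if $j_0\le j<j_n$, and $\Delta_{j_n}=[4^{j_n},\infty)$.

A \emph{profile} is a vector $c=(c_{j_0},\ldots,c_{j_n})$ with entries in $(a/2,2b)$. Let $\lambda_c$ equal $c_j$ on $\Delta_j$ and zero on $(0,4^{j_0})$. Define $y_i(c)$ by $\int_0^{y_i(c)}\lambda_c=\Gamma_i$, so that these points are Poisson with rate function $\lambda_c$. Put $\mu_c=\sum_ix(y_i(c))\delta_{\xi_i}$. On $\Omega$ we have $|\mu_c|\le1/2$ for every profile. Say that $c$ is \emph{close to} $s\in[a,b]$ if
\[
\sum_{j=j_0}^{j_n}4^j(c_j-s)^2\le M .
\]
By the choice of $j_0$, every vector with this property is a profile.

The measure $\bar\mu_c$ has diversity $c_{j_n}$, so its law is usually singular with respect to $\Pi_s$. Samples from the two can nevertheless be compared.

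\begin{prop}\label{transfer}
For all large $n$, all $s\in[a,b]$, all $c$ close to $s$ and all functions $G\ge0$ of a sample of size $2n$,
\[
\E[G;\,|\mu_c|\le\tfrac12]\le C\,(\E_sG^{3/2})^{2/3},
\]
where the sample on the left is drawn from $\bar\mu_c$.
\end{prop}

\begin{proof}
Let the sample size be Poisson with mean $t=4n$. Evaluate $G$ on the first $2n$ observations, and put $G=0$ if there are fewer. This multiplies both expectations by the same number in $[1/2,1]$. Each atom of mass $x$ now receives an independent Poisson number of hits with mean $tx$, and the sample lists the hits in random order.

Mark the atoms of the unconditioned measures $\mu_c$ and $\mu_s$ with such hits. Let $O$ record the position $y$, label and number of hits of every atom that is hit or has $y<4^{j_n}$. Let $|O|$ be the mass of these atoms, and $Z$ the mass of the others. By the marking theorem, $O$ is a finite Poisson process independent of $Z$. The sample is determined by $O$, the label $\xi_0$, the random order, and the number of hits on $\xi_0$. The last is Poisson with mean $t(1-|O|-Z)$.

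\emph{The law of $O$.} If two Poisson intensities have ratio $r$, the likelihood ratio has third moment $\exp\int(r-1)^2(r+2)$, the integral being against the reference intensity. An atom at $y\ge4^{j_n}$ is recorded with probability at most $tx(y)$, and the integral of this over $\Delta_{j_n}$ is $O(4^{j_n})$. So the density $L_1$ of $O$ under $c$ with respect to $O$ under $s$ satisfies
\[
\log\E L_1^3\le C\Big(4^{j_0}+\sum_j4^j(c_j-s)^2\Big)\le C .
\]

\emph{The hits on $\xi_0$.} Take independent $O,Z_s,Z_c$, where $O$ has its law under $s$ and $Z_s,Z_c$ have the two laws of $Z$. By \eqref{scales},
\[
\E Z_s\le Cn^{\alpha-1},\qquad|\E Z_c-\E Z_s|\le C2^{-j_n}w_{j_n}\le Cn^{-1/2}.
\]
For either variable and $|\theta|\le100$, the exponential formula and \eqref{scales} give $\log\E e^{\theta t(Z-\E Z)}\le C\theta^2n^\alpha$. Taking $\theta=\pm100\delta$, we get for large $n$
\begin{equation}\label{subg}
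\Pb(|Z-\E Z|>\delta)\le2e^{-50t\delta^2},\qquad0\le\delta\le1 .
\end{equation}
Thus $\mathcal G=\{|Z_s-\E Z_s|\le n^{-1/2}\}$ has probability at least $1/2$, and $Z_s\le1/4$ on $\mathcal G$ for large $n$.

On $\mathcal H=\mathcal G\cap\{|O|+Z_c\le1/2\}$, both $1-|O|-Z_c$ and $1-|O|-Z_s$ lie in $[1/4,1]$. Draw the hits on $\xi_0$ using the second mass, and let $L_2$ be the likelihood ratio of the first Poisson law to the second. On $\mathcal H$,
\[
\E[L_2^3\mid O,Z_s,Z_c]\le e^{24t(Z_c-Z_s)^2}\le Ce^{48t(Z_c-\E Z_c)^2},
\]
and $|Z_c-\E Z_c|\le1$. By \eqref{subg} and independence, $\E[L_1^3L_2^3;\mathcal H]\le C$. Hence
\[
\Pb(\mathcal G)\,\E[G;|\mu_c|\le\tfrac12]=\E[GL_1L_2;\mathcal H]\le C\big(\E[G^{3/2};\mathcal H]\big)^{2/3}.
\]
In the last expectation the sample comes from $\bar\mu_s$, and $\mathcal H\subset\{|\mu_s|<1\}$. By \eqref{palm} it is at most $\Gamma(1-\alpha)g_\alpha(s)\,\E_sG^{3/2}$.
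\end{proof}

For a bounded statistic $u$ of $n$ observations put $\Phi(c)=\E[B_nu(\bar\mu_c)\mid\Omega]$. For a vector $v$ indexed like a profile, put $\|v\|_w^2=\sum_jw_jv_j^2$.

\begin{prop}\label{grad}
The function $\Phi$ is Lipschitz and differentiable. For all large $n$, if $c$ is close to $s\in[a,b]$, then
\[
|\partial_v\Phi(c)|\le C\sqrt{n\V_s(u)}\,\|v\|_w ,
\]
with $C$ independent of $u,s,c,v$.
\end{prop}

\begin{proof}
Differentiate the equation defining $y_i(c)$. If $y_i(c)$ is interior to $\Delta_j$, this gives
\[
|\partial_v\log x(y_i(c))|\le C\bar v_j,\qquad\bar v_j=\sum_{l\le j}4^{l-j}|v_l| .
\]
Since $w_j$ decreases, Young's convolution inequality gives $\|\bar v\|_w\le C\|v\|_w$. On $\Omega$ the logarithms of all masses of $\bar\mu_c$ are uniformly Lipschitz in $c$. They are almost surely differentiable at any given $c$. So $\Phi$ is Lipschitz, and dominated convergence allows differentiation under the expectation.

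Let $\sigma(\xi_i)=\partial_v\log\bar\mu_c\{\xi_i\}$ for $i\ge0$, so that $\int\sigma\,d\bar\mu_c=0$. Let $X,X'$ be conditionally independent samples of size $n$ from $\bar\mu_c$, and put $\Lambda=\sum_{i\le n}\sigma(X_i)$. Then
\begin{equation}\label{score}
\partial_v\Phi(c)=\E[(u(X)-u(X'))\Lambda\mid\Omega].
\end{equation}

Let $W_j$ be the mass of the atoms with $y_i(c)\in\Delta_j$. The Poisson mean and variance formulas give $\E W_j^2\le Cw_j^2$. On $\Omega$ we have $|\sigma(\xi_0)|\le2\int|\sigma|\,d\mu_c$, so by Jensen's inequality $\int\sigma^p\,d\bar\mu_c\le C\sum_jW_j\bar v_j^p$ for $p=2,4$. The formula for the fourth moment of a centered i.i.d.\ sum, with Minkowski's inequality, yields
\[
\E[\Lambda^4;\Omega]\le Cn^2\Big(\sum_jw_j\bar v_j^2\Big)^2+Cn\sum_jw_j\bar v_j^4\le Cn^2\|v\|_w^4 .
\]
The last step uses $nw_j\ge1$ for large $n$. Proposition~\ref{transfer} with $G=|u(X)-u(X')|^{4/3}$ gives $\E[G;\Omega]\le C\V_s(u)^{2/3}$. Now apply H\"older's inequality with exponents $4/3$ and $4$ to \eqref{score}.
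\end{proof}

Let $q:(0,1)\to\mathcal I$ be the quantile function of $\nu$.

\begin{prop}\label{path}
Let $m_n/n\to\infty$. Suppose that on every compact interval $U\subset(0,1)$ there are absolutely continuous functions $c_j$, $j\ge1$, such that
\begin{equation}\label{cond}
\sup_{z\in U}\sum_{j\ge1}4^j(c_j(z)-q(z))^2<\infty,\qquad
\mathcal R_n:=\sum_{j\le j_n}w_j\int_Uc_j'(z)^2\,dz=o(m_n/n).
\end{equation}
Then $\Pi$ forgets in $m_n$ steps.
\end{prop}

\begin{proof}
Let $|u_n|\le1$, $\V(u_n)\le C/m_n$ and $B_nu_n\to f$ weakly along a subsequence. By Proposition~\ref{slow}, $f=F(S)$. By Proposition~\ref{var}, it is enough to show that $F\circ q$ is almost everywhere constant on each $U$.

Choose $[a,b]\supset q(U)$ and let $M$ exceed the supremum in \eqref{cond}. Let $\Phi_n$ correspond to $u_n$. The profile $c(z)=(c_j(z))_{j_0\le j\le j_n}$ is close to $q(z)$, and $\int_0^1\V_{q(z)}(u_n)\,dz=\V(u_n)$. Proposition~\ref{grad} and the Cauchy--Schwarz inequality give
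\[
\sup_{z,z'\in U}|\Phi_n(c(z))-\Phi_n(c(z'))|^2\le Cn\V(u_n)\mathcal R_n\longrightarrow0 .
\]
The segment from $c(z)$ to the constant profile $q(z)\mathbf 1$ stays close to $q(z)$, and its $\|\cdot\|_w$-length is at most $\sqrt M$. Hence also
\[
\int_U|\Phi_n(c(z))-\Phi_n(q(z)\mathbf 1)|^2\,dz\le Cn\V(u_n)\longrightarrow0 .
\]
So the distance in $L^2(U)$ from $\Phi_n(q(\cdot)\mathbf 1)$ to the constants tends to zero.

The law $Q_s$ of $\bar\mu_{s\mathbf 1}$ given $\Omega$ does not depend on $n$. Moreover $\mu_{s\mathbf 1}$ is distributed as $\mu_s$ conditioned to have no point with $y<4^{j_0}$, so \eqref{palm} gives $Q_s\le C\Pi_s$ for $s\in[a,b]$. For Borel $U'\subset U$, the measure $\int_{U'}Q_{q(z)}\,dz$ thus has a bounded density with respect to $\Pi$. Testing the weak convergence against this density gives
\[
\int_{U'}\Phi_n(q(z)\mathbf 1)\,dz\longrightarrow\int_{U'}F(q(z))\,dz .
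\]
Therefore $F\circ q$ is a weak limit of constants in $L^2(U)$, and is constant.
\end{proof}

\subsection{Proof of Theorems \ref{thm1} and \ref{thm2}}

\begin{proof}[Proof of Theorem \ref{thm1}]
For statement 1, let $u_n$ be the empirical frequency of a set $E$ with $H(E)=1/2$. Then $\V(u_n)\le1/n$, and $B_nu_n=P(E)$ is not constant. Apply Proposition~\ref{var} along a subsequence on which $m_n/n$ is bounded.

\emph{Upper bounds.} We may assume $d(\nu)<\infty$, so that all cells in \eqref{dim} have positive mass. We verify \eqref{cond}. If $q$ is constant on $U$, take $c_j=q$. Otherwise let $a<b$ be the values of $q$ at the ends of $U$. Given $\tau>2d(\nu)$, choose $\beta>1$ and $\tau_0>2d(\nu)$ with $\beta(\tau_0-2)=\tau-2$. Using the cells of $[a,b]$ of generation $\ell=\lceil\beta j\rceil$, put
\[
c_j(z)=a+\int_0^z\sum_I\frac{|I|}{\nu(I)}\,\I\{q(z')\in I\}\,dz' .
\]
The set $q^{-1}(I)$ has length $\nu(I)$. A cell to the left of $q(z)$ therefore contributes $|I|$, and a cell to the right contributes nothing. So $|c_j-q|\le(b-a)2^{-\beta j}$ on $U$, and the first condition in \eqref{cond} holds. Also
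\[
\int_U(c_j')^2\le(b-a)^24^{-\ell}\Sigma_\ell[a,b]\le C2^{(\tau-2)j},\qquad
n\mathcal R_n\le Cn\sum_{j\le j_n}2^{(\tau-2/\alpha)j}.
\]
If $\alpha d(\nu)<1$, take $\tau<2/\alpha$ to get $n\mathcal R_n=O(n)$. This proves statement 2. If $\kappa>\alpha d(\nu)\ge1$, take $\tau<2\kappa/\alpha$ to get $n\mathcal R_n=O(n^{\alpha\tau/2})=o(n^\kappa)$. Together these prove the first half of statement 3.

\emph{Lower bound.} By statement 1, it remains to treat $0<\kappa<\alpha d(\nu)$. There are $a<b$ in $\mathcal I$ and $\tau>2\kappa/\alpha$ such that $\Sigma_\ell[a,b]\ge2^{\tau\ell}$ for infinitely many $\ell$. For these $\ell$ take $n=\lfloor2^{\tau\ell/\kappa}\rfloor$. Then $\epsilon_n\le C2^{-\beta\ell}$, where $\beta=\alpha\tau/(2\kappa)>1$. Let $z_I$ be the midpoint of the cell $I$, and put
\[
r_I=\frac1{\nu(I)+2^{-\tau\ell}},\qquad R=\sum_Ir_I,\qquad g(s)=\frac1R\sum_Ir_I\,\I\{s>z_I\},\qquad u_n=g(\hat S_n).
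\]
We have $R\ge2^{\tau\ell}/2$. Indeed, either some cell has $\nu(I)\le2^{-\tau\ell}$, or $r_I\ge1/(2\nu(I))$ for every cell.

Let $\mathcal B$ be the event that $z_I$ lies between $S$ and $\hat S_n$ for some cell not containing $S$. Proposition~\ref{conc} with $p$ large gives $\Pb(\mathcal B)\le C2^\ell2^{-p(\beta-1)\ell}\le C2^{-\tau\ell}$. Off $\mathcal B$, the difference $|u_n-g(S)|$ is at most $r_I/R$ if $S\in I$, and is zero if $S$ lies in no cell. Thus
\[
\V(u_n)\le\E(u_n-g(S))^2\le\frac1{R^2}\sum_I\nu(I)r_I^2+\Pb(\mathcal B)\le C2^{-\tau\ell}\le Cn^{-\kappa}.
\]
The same bound gives $\|B_nu_n-g(S)\|\to0$. Every weak limit point of $B_nu_n$ therefore equals $0$ on $\{S\le a\}$ and $1$ on $\{S\ge b\}$. Both events have positive probability, so Proposition~\ref{var} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
\emph{Upper bound.} Since $\varphi>0$ almost everywhere on $\mathcal I$, the function $q$ is locally absolutely continuous with $q'=1/\varphi(q)$. Let $\zeta_j$ be the continuous odd function that is zero on $[0,2^{-j}]$, is the identity on $[2^{1-j},\infty)$, and is linear in between. Put $c_j=s_0+\zeta_j(q-s_0)$. With $r=|q(z)-s_0|$,
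\[
\sum_j4^j(c_j(z)-q(z))^2\le\sum_{j:\,r\le2^{1-j}}4^jr^2\le\frac{16}3 .
\]
Since $|\zeta_j'|\le2$,
\[
\int_U(c_j')^2=\int_{q(U)}\frac{\zeta_j'(s-s_0)^2}{\varphi(s)}\,ds\le C\Big(1+\int_{2^{-j}}^1\frac{dr}{\omega(r)}\Big).
\]
Now $\sum_{j:2^{-j}\le r}w_j\le Cr^{2/\alpha-2}$ and $2^{-j_n}\ge\epsilon_n/2$. With the doubling property of $\omega$, this gives $n\mathcal R_n\le Ct_n$. So Proposition~\ref{path} applies whenever $m_n/t_n\to\infty$.

\emph{Lower bound.} We average tests of $\{S>s_0\}$ over all dyadic sample sizes. Let $L=\lfloor\log_2n\rfloor$ and put
\[
e_j=2^{-j\alpha/2},\qquad r_j=\frac1{2^je_j\omega(e_j)}=\frac{e_j^{2/\alpha-1}}{\omega(e_j)},\qquad R=\sum_{j=0}^Lr_j\asymp\frac{t_n}n .
\]
If $R$ stays bounded, statement 1 of Theorem~\ref{thm1} gives the result. So assume $R\to\infty$.

Let $\psi_j$ be $0$ below $s_0$, $1$ above $s_0+e_j$, and linear in between. Split the first $2^L$ observations into consecutive batches of size $2^j$. Let $u^{(j)}$ be the average of $\psi_j(\hat S_{2^j})$ over these batches, and put $u_n=R^{-1}\sum_{j=0}^Lr_ju^{(j)}$. The function $B_nu^{(j)}=\E[\psi_j(\hat S_{2^j})\mid P]$ does not depend on $n$, and it tends to $\I\{S>s_0\}$ in $L^2$ as $j\to\infty$. Since $R\to\infty$, the sequence $B_nu_n$ has the same nonconstant limit. By Proposition~\ref{var}, it remains to prove $\V(u_n)\le C/t_n$.

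Let $u_{n,i}$ be the same statistic with $X_i$ omitted when distinct values are counted. The Efron--Stein inequality \cite[Theorem 3.1]{BLM}, applied given $P$, says that $\V(u_n)\le\sum_{i\le2^L}\E(u_n-u_{n,i})^2$. Fix $i$. Let $E_j$ be the event that the value $X_i$ occurs only once in its batch of size $2^j$, and that this batch has $\hat S_{2^j}\in[s_0,s_0+2e_j]$. Omitting $X_i$ lowers $\hat S_{2^j}$ by at most $e_j^2$, so
\[
0\le u_n-u_{n,i}\le\frac1R\sum_jr_j2^{j-L}e_j\,\I_{E_j}=\frac1{2^LR}\sum_j\frac{\I_{E_j}}{\omega(e_j)} .
\]

By doubling, $\omega(r)\le C(1+r/e)^\chi\omega(e)$ for some $\chi$ and all $r,e\in(0,1]$. Proposition~\ref{conc} with $p=\chi+2$, applied at the two endpoints, gives
\[
\Pb(\hat S_{2^j}\in[s_0,s_0+2e_j])\le C\int\Big(1+\frac{|s-s_0|\wedge1}{e_j}\Big)^{-p}\nu(ds)\le Ce_j\omega(e_j).
\]
On this event the batch has at most $Ce_j^{-2}$ singletons. By exchangeability, $\Pb(E_j)\le Cp_j$, where $p_j=2^{-j}e_j^{-1}\omega(e_j)=r_j\omega(e_j)^2$. Since $p_{j+1}\le2^{-1/2}p_j$,
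\[
\E\Big(\sum_j\frac{\I_{E_j}}{\omega(e_j)}\Big)^2\le C\sum_{j,l}\frac{p_{j\vee l}}{\omega(e_j)\omega(e_l)}\le C\sum_{j,l}2^{-|j-l|/4}\sqrt{r_jr_l}\le CR .
\]
Hence $\V(u_n)\le C/(2^LR)\le C/t_n$. The three special cases follow by evaluating the integral in $t_n$.
\end{proof}

\subsection{Interpretation of the time scales}
The following picture is heuristic and was not used in the proofs. A sample determines the diversity to within $n^{-\alpha/2}$, so one round moves $S$ by about one cell of that width. A reversible walk on these cells needs about $\sum_I1/\nu(I)\approx n^{\alpha d(\nu)}$ steps to cross an interval, while the large atoms need $n$ steps. This suggests the maximum in Theorem~\ref{thm1}. It misses the factor $\log n$ in Theorem~\ref{thm2}. At the critical order, atoms of every size between $1/n$ and $1$ hold back the crossing equally, and the numbers $r_j$ in the last proof are all the same.

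\section{Examples}\label{sec:ex}

\subsection{Pitman--Yor processes and the Mittag-Leffler class}
Suppose $\nu$ has a density $\varphi$ with $1/\varphi$ locally integrable on $\mathcal I$. Then $|I|^2/\nu(I)\le\int_I1/\varphi$, so $d(\nu)=1$. Such a prior forgets in $m_n$ steps if and only if $m_n/n\to\infty$. This covers the densities proportional to
\[
s^{\theta/\alpha}g_\alpha(s),\qquad e^{-\lambda s^{-1/\alpha}}g_\alpha(s),\qquad e^{-\lambda s}s^{\theta/\alpha}g_\alpha(s),
\]
with $\theta>-\alpha$ and $\lambda>0$. They give the Pitman--Yor process, the normalized generalized gamma process and the Mittag-Leffler class of \cite[Section 4.2]{J}. The same criterion holds for each conditioned prior $\Pi_s$.

\subsection{A quadratic tilt of the Pitman--Yor process}
To test the hypothesis $S=s_0$, one may put a moment prior \cite{JR} on the alternative. Starting from the Pitman--Yor process, the simplest choice is
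\[
h(t)\propto t^{-\theta}(t^{-\alpha}-s_0)^2 .
\]
This prior and the Pitman--Yor prior are mutually absolutely continuous. By the conditional Laplace transform in \cite[Section 4.2]{J}, its EPPF is a constant times the Pitman--Yor EPPF times $M_2-2s_0M_1+s_0^2$, where
\[
M_r=\Big(\frac\theta\alpha+k\Big)_r\frac{\Gamma(\theta+n)}{\Gamma(\theta+n+r\alpha)} .
\]
Theorem~\ref{thm2} with $\gamma=2$ gives the following.

\begin{prop}
For every $\theta>-\alpha$ and $s_0>0$, this prior forgets in $m_n$ steps if and only if $m_n/t_n\to\infty$, where $t_n=n$ for $\alpha<2/3$, $t_n=n\log n$ for $\alpha=2/3$, and $t_n=n^{3\alpha/2}$ for $\alpha>2/3$.
\end{prop}

\subsection{Singular mixing laws}
If the support of $\nu$ is not an interval, then $d(\nu)=\infty$ and no polynomial number of steps suffices. Singularity alone is no obstacle, as two examples on $[1,2]$ show. In both, $d(\nu)$ can be computed from the dyadic cells of $[1,2]$, because every subinterval contains a dyadic cell of comparable length and all such cells carry scaled copies of $\nu$.

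Let $S-1$ have independent Bernoulli$(p)$ binary digits, with $0<p<1$. The sum of $1/\nu(I)$ over the dyadic cells of generation $\ell$ is $(p(1-p))^{-\ell}$. Hence
\[
\kappa^*=\max\Big\{1,\ \alpha\log_4\frac1{p(1-p)}\Big\}.
\]
For each $\alpha$, every exponent in $[1,\infty)$ occurs.

Finally, fix $\varrho>2$ and give mass proportional to $\varrho^{-\ell}$ to each point $1+i2^{-\ell}$ with $\ell\ge1$ and $i$ odd, $0<i<2^\ell$. An open dyadic cell of generation $\ell$ has mass $\varrho^{-\ell}$, so $d(\nu)=\log_4(2\varrho)$. The prior is a countable mixture of mutually singular priors, each with a deterministic diversity. Yet for $\varrho<2^{2/\alpha-1}$ it forgets on the same time scale as the Pitman--Yor process.

\end{document}
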